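# Accuracy, Memory and Convergence Time of ARMA Graph Filters: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoregressive moving average (ARMA) graph filters compute rational frequency responses by local recursions, and they can be much more accurate than polynomial filters of the same order. This work determines what that accuracy costs. For the ideal low-pass response, the least squared error of a periodic ARMA$_K$ filter with a time constant of $\tau$ periods is, up to constant factors,

$$\frac{\Lambda^3e^{-\Lambda}}{K},\qquad \Lambda=\min\Big\{\pi\sqrt{2K},\ \big(6\pi^2\log(2\tau-1)\big)^{1/3}\Big\}.$$

Improving on polynomial filters by a large factor $s$ therefore takes a time constant that is superpolynomial in $s$. The bound extends to all linear periodic recursions with $R$ registers per node, where $\log(2\tau-1)$ is multiplied by $R$, and explicit designs attain the resulting trade-off between memory and time. These results rest on the exact order of rational approximation of a step when the condition number of the denominator is prescribed.

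## I. Introduction

Graph filters reshape the spectrum of a signal that lives on the nodes of a network. Polynomial, or FIR, filters do so through a finite number of exchanges between neighbors [2], but they resolve sharp transitions poorly. At order $K$, their squared error for an ideal low-pass response is of order $1/K$.

Isufi, Loukas, Simonetto and Leus [1], extending [3], gave two recursions with a rational response of order $K$. The parallel one keeps $K$ registers per node, and the periodic one keeps a single register and cycles through $K$ sets of coefficients. Both converge linearly. The authors posed the least-squares design problem under a stability constraint and proposed a heuristic for it. They also observed that the periodic filter is the less stable of the two, and attributed this to its small memory. Other implementations solve the linear system defined by the denominator iteratively [4], [5], at a speed governed by its condition number.

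If convergence time is ignored, the attainable accuracy is known. Following Newman [6], Vyacheslavov [7] showed that the best squared error at order $n$ is of order $\sqrt n\,e^{-\pi\sqrt{2n}}$. Approximation with constrained denominators has also been studied [8]. The closest work is that of Sharon, Peiris, Sukhorukova and Ugon [9], who compute approximants under a bound on the condition number and exhibit the loss of accuracy numerically. We are not aware of an earlier result giving the rate of this loss.

We make two contributions.

*(i) Limits on accuracy (Section III).* We bound the error of every rational response in terms of its order and the condition number of its denominator. The bound is sharp up to a constant factor over the whole range from polynomials to unconstrained rational functions. It yields a trade-off between accuracy, memory and convergence time for a class of recursions containing both filters of [1].

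*(ii) Optimal designs (Section IV).* We construct provably stable filters that meet the bound. For the periodic filter of [1], this solves the low-pass design problem up to a constant factor, at every order and every time constant $\tau\ge2$.

**Notation and terminology.** Bold letters denote vectors and matrices, and logarithms are natural. The letters $c,C$ denote positive constants that depend only on the cut-off frequency and may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$.

## II. Preliminaries

**Graph filters.** Let $\mathbf L$ be the shifted normalized Laplacian of a fixed undirected graph, so that its spectrum lies in $[-1,1]$. A filter with response $H$ maps $\mathbf x$ to $H(\mathbf L)\mathbf x$. As in [1], designs are *universal*, meaning that their coefficients do not depend on the graph.

Fix a cut-off $\lambda_c\in(-1,1)$. Let $H^*(\lambda)$ be $1$ for $\lambda<\lambda_c$ and $0$ otherwise. The design objective of [1] is

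$$\operatorname{err}(H)=\int_{-1}^1|H(\lambda)-H^*(\lambda)|^2\,d\lambda .$$

**Recursions.** A recursion with $R$ *registers* and *period* $K$ has the form

$$\mathbf y_{t+1}=(\boldsymbol\Theta_t\otimes\mathbf I+\boldsymbol\Psi_t\otimes\mathbf L)\mathbf y_t+\boldsymbol\varphi_t\otimes\mathbf x,\qquad \mathbf z_t=(\boldsymbol\gamma^{\mathsf T}\otimes\mathbf I)\mathbf y_t+\gamma_0\mathbf x. \tag{1}$$

The coefficients $\boldsymbol\Theta_t,\boldsymbol\Psi_t\in\mathbb C^{R\times R}$ and $\boldsymbol\varphi_t\in\mathbb C^R$ are $K$-periodic, and the output is read when $K$ divides $t$. The periodic filter of [1] is the case $R=1$. The parallel filter is a diagonal case with period one.

At frequency $\lambda$, one period maps the state $\mathbf y$ to $\mathbf A(\lambda)\mathbf y+\mathbf b(\lambda)x$, where

$$\mathbf A(\lambda)=(\boldsymbol\Theta_{K-1}+\lambda\boldsymbol\Psi_{K-1})\cdots(\boldsymbol\Theta_0+\lambda\boldsymbol\Psi_0)$$

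and $\deg\mathbf b<K$. The steady-state response is

$$H=\gamma_0+\boldsymbol\gamma^{\mathsf T}(\mathbf I-\mathbf A)^{-1}\mathbf b=\frac PQ,\qquad Q=\det(\mathbf I-\mathbf A),\qquad \deg P,\ \deg Q\le RK. \tag{2}$$

**Convergence time.** The recursion has *time constant at most* $\tau$ if the spectral radius of $\mathbf A(\lambda)$ is at most $1-1/\tau$ for every $\lambda\in[-1,1]$. The frequencies of cycle graphs are dense in $[-1,1]$, so this is exactly the condition for that asymptotic rate per period to hold on all graphs and from all initial states.

We write $E(R,K,\tau)$ for the infimum of $\operatorname{err}(H)$ over these recursions. Throughout, $\tau\ge2$ and

$$\ell=\log(2\tau-1).$$

## III. Limits on Accuracy

We first treat rational responses without reference to an implementation, and then apply the result to (1).

### A. Rational responses

For a polynomial $Q$ without zeros on $[-1,1]$, put

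$$\kappa(Q)=\frac{\max_{[-1,1]}|Q|}{\min_{[-1,1]}|Q|}.$$

This is the supremum over graphs of the condition number of $Q(\mathbf L)$.

**Theorem 1.** *Let $n\ge1$, $\kappa\ge3$ and $\Lambda=\min\{\pi\sqrt{2n},\,(6\pi^2\log\kappa)^{1/3}\}$. Over complex polynomials $P,Q$ of degree at most $n$ with $\kappa(Q)\le\kappa$,*

$$\inf\operatorname{err}(P/Q)\asymp\frac{\Lambda^3e^{-\Lambda}}{n}.$$

Note that $\Lambda>4$. For bounded $\kappa$ the theorem gives the FIR rate, and for very large $\kappa$ it gives Vyacheslavov's rate. Since $P$ and $Q$ may have common factors, it also covers polynomial preconditioning, with the degree of the preconditioner counted in $n$.

The proofs use the even function $f(s)=\log\coth(|s|/2)$. The expansion $f(s)=2\sum_{m\ \mathrm{odd}}e^{-m|s|}/m$, taken over positive odd $m$, shows that $f$ is convex on each half-line and that

$$\int_{\mathbb R}f=\frac{\pi^2}{2},\qquad f(s+t)\le e^{-t}f(s)\quad(s,t>0). \tag{3}$$

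Part (a) below is Newman's inequality [6]. Part (b) replaces the degree by a local measure of growth, in the spirit of minimum modulus estimates for slowly growing entire functions [10].

**Lemma 1.** *Let $F$ be a polynomial with $F(0)\ne0$, and put $\Phi_F(t)=\big|\log|F(t)/F(-t)|\big|$.*

*(a) We have $\displaystyle\int_0^\infty\Phi_F(t)\frac{dt}t\le\frac{\pi^2}2\deg F$.*

*(b) If $|F|\le1$ on the unit disc, then $\displaystyle\int_0^1\Phi_F(t)\log\frac1t\,\frac{dt}t\le\frac{\pi^2}2\log\frac1{|F(0)|}$.*

*Proof.* A zero $a$ contributes at most $\log\big((t+|a|)/|t-|a||\big)=f(\log(t/|a|))$ to $\Phi_F(t)$. Hence (a) follows from (3).

In (b), the left side is subadditive under products and the right side is additive. It therefore suffices to treat a Blaschke factor and a function that is zero-free and bounded by one in the open disc.

Consider a Blaschke factor whose zero has modulus $r=e^{-\alpha}$. On the circle of radius $t=e^{-s}$, its modulus lies between $|t-r|/(1-rt)$ and $(t+r)/(1+rt)$. Its contribution is thus at most

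$$\int_0^\infty s\,[f(s-\alpha)-f(s+\alpha)]\,ds=\int_{\mathbb R}s f(s-\alpha)\,ds=\frac{\pi^2}2\alpha .$$

For a zero-free factor $F$, the function $h=-\log|F|$ is nonnegative and harmonic. Harnack's inequality gives $|h(t)-h(-t)|\le4t\,h(0)/(1-t^2)$. The claim follows from $\int_0^1 4\log(1/t)(1-t^2)^{-1}dt=\pi^2/2$. ∎

*Proof of the lower bound in Theorem 1.* Put $H=P/Q$, $\delta=\operatorname{err}(H)>0$ and $\eta=(1-|\lambda_c|)/4$. Scale $P$ and $Q$ so that $\max_{[-1,1]}|Q|=1$. Since $\Lambda^3e^{-\Lambda}$ is bounded, we may assume $n\delta\le\eta/5$.

*Step 1: accuracy forces asymmetry.* Each of the intervals $(\lambda_c-5\delta,\lambda_c)$ and $(\lambda_c,\lambda_c+5\delta)$ contains a point where $|H-H^*|<1/2$. Hence $\operatorname{Re}H(\lambda_0)=1/2$ for some $\lambda_0$ within $5\delta$ of $\lambda_c$. The polynomials $F_1=P$ and $F_2=P-Q$ then satisfy

$$|F_k(\lambda_0)|\ge\frac1{2\kappa},\qquad k=1,2. \tag{4}$$

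Define

$$\Phi(t)=\sum_{k=1}^2\left|\log\left|\frac{F_k(\lambda_0+t)}{F_k(\lambda_0-t)}\right|\right|,\qquad H_\pm=H(\lambda_0\pm t).$$

For almost every $t\in(0,\eta)$, cancellation of $Q$ gives

$$e^{-\Phi(t)}\le\min\left\{1,\ \frac{|H_+|\,|1-H_-|}{|1-H_+|\,|H_-|}\right\}\le4\big(|H_+|^2+|1-H_-|^2\big).$$

For the last inequality, use the first entry of the minimum if $|H_+|$ or $|1-H_-|$ exceeds $1/2$, and the second entry otherwise. When $t>5\delta$, the two squares are pointwise squared errors of $H$. Therefore

$$\int_0^\eta e^{-\Phi(t)}dt\le5\delta+4\delta=9\delta .$$

Let $0<\rho\le\eta$, $S>0$ and $t_0=\rho e^{-S}$. The inequality $x\ge-e^{-x}$ gives $\Phi(t)\ge\log(t/t_0)-(t/t_0)e^{-\Phi(t)}$. Integrating over $[t_0,\rho]$ and using $\Phi\ge0$ elsewhere, we obtain

$$\int_0^\rho\Phi\,\frac{dt}t\ge\frac{S^2}2-\frac{9\delta}{t_0},\qquad \int_0^\rho\Phi\,\log\frac\rho t\,\frac{dt}t\ge\frac{S^3}6-\frac{9\delta S}{t_0}. \tag{5}$$

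*Step 2: the case $\Lambda=\pi\sqrt{2n}$.* By Lemma 1(a), the first integral in (5) is at most $\pi^2n=\Lambda^2/2$. Taking $\rho=\eta$ and $S=\Lambda+1$ gives $\delta\ge c\Lambda e^{-\Lambda}$. This is the claim, because $n\asymp\Lambda^2$.

*Step 3: the case $\Lambda^3=6\pi^2\log\kappa$.* Take $\rho=\eta\Lambda^2/(2\pi^2n)$, which is at most $\eta$. We first bound $F_k$ on the disc $|\lambda-\lambda_0|\le\rho$.

The trigonometric polynomial $T(\theta)=\sin\theta\,F_k(\cos\theta)$ has degree at most $n+1$. Let $M$ be its maximum modulus on the real line. By Bernstein's inequality, $|T|\ge M/2$ on an interval of length $1/(n+1)$. Since $|F_k|\le1+|H-H^*|$ on $[-1,1]$,

$$\frac{(M/2-1)_+^2}{n+1}\le\int_0^{2\pi}(|T|-1)_+^2\,d\theta\le2\delta .$$

Thus $M\le6$, and so $|T(\theta)|\le6e^{(n+1)|\operatorname{Im}\theta|}$ for complex $\theta$. Our disc lies in $|\lambda|\le1-2\eta$, and on it $\theta=\arccos\lambda$ satisfies $|\operatorname{Im}\theta|\le C\rho$ and $|\sin\theta|\ge c$. Consequently $|F_k|\le e^{C\Lambda^2}$ there.

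Apply Lemma 1(b) to $e^{-C\Lambda^2}F_k(\lambda_0+\rho z)$ and use (4). For a constant $C_1$, the second integral in (5) is at most

$$\pi^2\log\kappa+C_1\Lambda^2=\frac{\Lambda^3}6+C_1\Lambda^2 .$$

With $S=\Lambda+2C_1+2$, inequality (5) yields $9\delta S/t_0\ge\Lambda^2$. Hence $\delta\ge c\Lambda\rho e^{-\Lambda}\ge c\Lambda^3e^{-\Lambda}/n$. ∎

The upper bound is proved in Section IV-B.

### B. ARMA recursions

From now on,

$$\Lambda=\min\big\{\pi\sqrt{2RK},\ (6\pi^2R\ell)^{1/3}\big\}. \tag{6}$$

**Theorem 2.** *(a) For all $R,K\ge1$ and $\tau\ge2$,*

$$E(R,K,\tau)\ge\frac c{RK}\max\left\{\Lambda^3e^{-\Lambda},\ \frac1{\tau\log(2R)}\right\}.$$

*(b) If $R\le\Lambda$, and in particular if $R=1$, then*

$$E(R,K,\tau)\asymp\frac{\Lambda^3e^{-\Lambda}}{RK}.$$

*Proof of (a).* On $[-1,1]$, the eigenvalues of $\mathbf I-\mathbf A$ have moduli between $1/\tau$ and $2-1/\tau$. The denominator in (2) therefore satisfies

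$$\kappa(Q)\le(2\tau-1)^R=e^{R\ell}. \tag{7}$$

Theorem 1 with $n=RK$ gives the first bound.

Now let $m=\lceil\tau\log(2R)\rceil$, and regard the same recursion as having period $mK$. Its response is unchanged, while $\mathbf A^m$ has spectral radius at most $1/(2R)$. The new denominator has condition number at most $\big((2R+1)/(2R-1)\big)^R\le3$. Theorem 1 with $n=RmK$ and $\kappa=3$ gives the second bound. ∎

When memory is plentiful, the second bound takes over. Together, the two bounds identify the exponent.

**Theorem 3.** *Let $K,\tau\to\infty$, and let $R\ge1$ vary subject to $\log R=o(\log\tau)$. Then*

$$E(R,K,\tau)=\frac1K\exp\Big(-(1+o(1))\min\big\{\pi\sqrt{2RK},\ (6\pi^2R\ell)^{1/3},\ \ell\big\}\Big).$$

Section IV completes the proofs of Theorems 2 and 3. Three consequences show how far the filters of [1] can be improved.

*Beating FIR filters.* For large $s$, an error $s$ times smaller than the best FIR error at order $RK$ requires

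$$R\log(2\tau-1)\ge\frac{\log^3s}{6\pi^2}.$$

Thus a periodic ARMA$_K$ filter whose time constant is polynomial in $K$ has error at least $K^{-1-o(1)}$.

*Reaching the rational optimum.* A periodic ARMA$_K$ filter can come within a constant factor of the best rational response of order $K$. The least time constant that allows this is $\exp\big(\tfrac{\sqrt2\pi}3K^{3/2}+O(K)\big)$.

*Trading memory for time.* Let the target error $\delta$ tend to zero, with a short period: $K\to\infty$ and $K=\delta^{-o(1)}$. For fixed $a>1$, the least number of registers that permits the time constant $\delta^{-a}$ is

$$(1+o(1))\,\frac{\log^2(1/\delta)}{6\pi^2a}.$$

For $a<1$, even $\delta^{-o(1)}$ registers do not suffice.

## IV. Optimal Filter Design

We construct a response with positive residues and then distribute its poles among the registers.

### A. The frequency response

The starting point is Newman's approximant [6] with tapered nodes of the kind used by Ganelius [11]; see also [12]. Its accuracy is essentially Ganelius's estimate. For our purpose we also need to control its poles.

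**Lemma 2.** *For every $S\ge16$ there is a function*

$$G(\mu)=\sum_{j=1}^J\frac{2r_j\mu}{\mu^2+y_j^2},\qquad r_j>0,\quad 0<y_1<\dots<y_J,\quad J\le\frac{S^2}{4\pi^2},$$

*such that, for $0<\mu\le1$,*

$$0\le G(\mu)\le10,\qquad |G(\mu)-1|^2\le Ce^{-S}\frac{(1-\mu)^2}\mu. \tag{8}$$

*The weights $w_j=\log(1+y_j^{-2})$ satisfy $w_j\le2(S-2\pi\sqrt j)$.*

A long period is put to use by composing $G$ with a steep polynomial.

**Lemma 3.** *For every integer $d\ge1$ there is a real polynomial $g$ of degree at most $d$ such that, on $[-1,1]$, $g$ has the sign of $\lambda-\lambda_c$, $|g|<1$, and*

$$\frac{|g(\lambda)|}{1-|g(\lambda)|}\ge c\,d\,|\lambda-\lambda_c|.$$

(Both lemmas are proved in the Appendix.)

Our response is

$$H_{S,d}(\lambda)=\tfrac12-\tfrac12G(g(\lambda)).$$

If $v=|g|/(1-|g|)$, then $(1-|g|)^2/|g|=1/(v(1+v))$. Since $G$ is odd, the two lemmas give

$$\operatorname{err}(H_{S,d})\le\frac Cd\int_0^\infty\min\left\{1,\frac{e^{-S}}{v(1+v)}\right\}dv\le\frac{CSe^{-S}}d. \tag{9}$$

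By Lemma 2, for $s\ge0$ the number of weights exceeding $s$ is at most $\nu(s)$, where

$$\nu(s)=\frac{(S-s/2)_+^2}{4\pi^2},\qquad\text{and hence}\qquad\sum_jw_j\le\int_0^\infty\nu=\frac{S^3}{6\pi^2}. \tag{10}$$

For a nonempty *group* $I\subseteq\{1,\dots,J\}$, write $w(I)=\sum_{j\in I}w_j$. The terms of $G\circ g$ indexed by $I$ sum to $p_I/q_I$, where

$$q_I=\prod_{j\in I}\left(1+\frac{g^2}{y_j^2}\right),\qquad \deg p_I<\deg q_I\le2d|I|,\qquad 1\le q_I\le e^{w(I)}\ \text{ on }[-1,1]. \tag{11}$$

### B. Banks of periodic filters

**One group.** A group with $w(I)\le\ell$ and $2d|I|\le K$ needs only one register. Put $A_I=1-q_I/\tau$. By (11), $|A_I|\le1-1/\tau$ on $[-1,1]$. With $k=\deg q_I$, factor

$$A_I=\prod_{t=0}^{k-1}(\theta_t+\psi_t\lambda)$$

over $\mathbb C$, where every $\psi_t\ne0$. The products $\prod_{s>t}(\theta_s+\psi_s\lambda)$ have degrees $k-1,\dots,0$. We can therefore choose the $\varphi_t$ so that

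$$\sum_t\varphi_t\prod_{s>t}(\theta_s+\psi_s\lambda)=\frac{p_I}\tau.$$

The register is held fixed for the remaining $K-k$ rounds. This is a periodic filter in the sense of [1], with response $p_I/q_I$ and time constant at most $\tau$.

**The bank.** Suppose that

$$S\ge16,\qquad S^2+12\pi^2R\le\Lambda^2. \tag{12}$$

Group the indices by their residue modulo $R$. The weights decrease with $j$, so (6), (10) and (12) show that every group satisfies

$$w(I)\le w_1+\frac1R\sum_jw_j\le\frac{S(S^2+12\pi^2R)}{6\pi^2R}\le\ell,$$

$$2|I|\le2\left\lceil\frac JR\right\rceil\le\frac{S^2+4\pi^2R}{2\pi^2R}\le K .$$

Take $d=\lfloor K/(2\lceil J/R\rceil)\rfloor$, run the groups in parallel, and set any unused registers to zero. This implements $H_{S,d}$. By (9),

$$E(R,K,\tau)\le\frac{CS(S^2+4\pi^2R)\,e^{-S}}{RK}. \tag{13}$$

*Proof of Theorem 2(b).* If $\Lambda>200$, take $S=\Lambda-12\pi^2$. Then $S^2+12\pi^2R\le S\Lambda+12\pi^2\Lambda=\Lambda^2$, and (13) is the required bound.

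If $\Lambda\le200$, then $R\le200$ and it suffices to reach error $C/K$. For $K=1$ take $H=0$. Otherwise take $H=(1-g)/2$ with $d=K-1$, which has error at most $C/K$ by Lemma 3. Horner's rule computes it in one register, overwritten at the start of each period, so that $\mathbf A=0$. ∎

Taking $R=1$, $K=n$ and $2\tau-1=\kappa$, and using (7), proves the upper bound in Theorem 1.

**Remark 1.** The bank has no large output transient. All the functions $p_I/q_I$ have the sign of $g$, and their sum has modulus at most $10$. From the zero state, the response after $m$ periods therefore differs from $H_{S,d}$ by at most $5(1-1/\tau)^m$, uniformly on $[-1,1]$.

### C. Accelerated banks

Condition (12) fails once $R$ is a large enough multiple of $\Lambda^2$. To handle large $R$, we give each group two registers and twice the weight.

**One group.** Suppose $w(I)\le2\ell$, so that $1\le q_I\le(2\tau-1)^2$. We use Polyak's heavy-ball iteration [13],

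$$\mathbf y^+=\mathbf y+\tau^{-2}\big(p_I(\mathbf L)\mathbf x-q_I(\mathbf L)\mathbf y\big)+\beta(\mathbf y-\mathbf y^-),\qquad\beta=(1-1/\tau)^2. \tag{14}$$

Its steady-state response is $p_I/q_I$. Since $|1+\beta-q_I/\tau^2|\le2\sqrt\beta$, both characteristic roots have modulus $1-1/\tau$.

One step of (14) fits the model (1). Horner's rule forms the residual $p_I(\mathbf L)\mathbf x-q_I(\mathbf L)\mathbf y$ in a scratch register in $\deg q_I+1$ rounds, and one more round updates $(\mathbf y,\mathbf y^-)$. This takes at most $4d|I|$ rounds. The scratch register is overwritten before it is read. It can thus serve several groups in turn, and it contributes only a zero eigenvalue to $\mathbf A$.

**Forming the groups.** Almost no capacity need be wasted. The reason is the known fact that item sizes with a decreasing density pack almost perfectly [14], which we use in the following form.

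**Lemma 4.** *For $W\ge2S$, the indices in Lemma 2 can be partitioned into at most $\big(S^3/(6\pi^2)+CS^2\big)/W+1$ groups of weight at most $W$.*

(The Appendix contains the proof.)

*Proof of Theorem 3.* Put $\Lambda_*=\min\{\Lambda,\ell\}$, which tends to infinity.

If $\Lambda\le\ell$, then (6) implies $R\le\Lambda^2$, and Theorem 2(a) gives $E\ge ce^{-\Lambda}/K$. If $\Lambda>\ell$, the second bound in Theorem 2(a) gives $E\ge e^{-(1+o(1))\ell}/K$. This proves the lower bound.

For the upper bound, fix $\varepsilon\in(0,1)$ and put $S=(1-\varepsilon)\Lambda_*$. It suffices to show that eventually

$$E\le\frac{CS^3e^{-S}}K. \tag{15}$$

If $12\pi^2R\le\varepsilon\Lambda_*^2$, then (12) holds and (13) gives (15).

Suppose instead that $12\pi^2R>\varepsilon\Lambda_*^2$. Apply Lemma 4 with $W=2\ell$. Since $\Lambda_*^3\le6\pi^2R\ell$ and $S\le\ell$, there are at most $(1-\varepsilon)^3R/2+CS$ groups.

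List the indices group by group, and cut the list into consecutive blocks of length $h=\min\{J,\lfloor K/4\rfloor\}$, the last possibly shorter. Splitting groups at the cuts creates at most $J/h$ additional groups. Give each block one scratch register, and let its groups perform (14) one after another, holding their values while they wait. With $d=\lfloor K/(4h)\rfloor$, every block finishes within a period.

The number of registers used is at most

$$(1-\varepsilon)^3R+CS+3J/h+1=(1-\varepsilon)^3R+o(S^2),$$

because $K$ and $S$ tend to infinity. This is eventually at most $R$. Finally, $d\ge K/(8J)\ge cK/S^2$, so (9) gives (15). ∎

## V. Conclusions

Periodic ARMA graph filters can match unconstrained rational approximation of the ideal low-pass response up to a constant factor, but only with a very long convergence time. When the order is not the bottleneck, their advantage over FIR filters of equal order is $\exp\big((1+o(1))(6\pi^2\log\tau)^{1/3}\big)$. With $R$ registers, $\log\tau$ becomes $R\log\tau$, until the advantage saturates near $\tau$. This quantifies the price of small memory observed in [1].

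The results concern universal linear recursions on a fixed graph, and the lower bounds apply to the steady-state response. They do not address filters designed to be stopped before convergence, and the designs carry no guarantee on time-varying graphs. The exact exponent also remains open when the period is bounded and the memory grows.

## Appendix

### Proof of Lemma 2

Put $u_k=\pi\sqrt{2k}$. Let $N$ be the largest integer with $u_N\le S-11$, and write $U=u_N$. Consecutive $u_k$ differ by at most $\pi\sqrt2<5$. Hence $N\ge1$ and $U>S-16$.

As nodes, take $e^{u_k-U}$ for $0\le k\le N$, together with $M$ further copies of $1$. Choose $M\in[U+2,U+4]$ so that the number of nodes is even, say $N+1+M=2J$. Then

$$4\pi^2J\le U^2+2\pi^2(U+5)\le(U+10)^2\le S^2. \tag{16}$$

With $a$ running over the nodes, define

$$B(\mu)=\prod_a\frac{a-\mu}{a+\mu},\qquad G=\frac{1-B}{1+B}.$$

The function $G$ is real and odd. After clearing fractions, its denominator has degree $2J$ and its numerator has smaller degree.

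*Accuracy.* Let $\mu=e^{u-U}$ with $0<u<U$. We may assume that $\mu$ is not a node, since $B$ vanishes at the nodes. Then

$$-\log|B(\mu)|=\sum_{k=0}^Nf(u-u_k)+Mf(U-u).$$

On a cell $[u_k,u_{k+1}]$ not containing $u$, convexity bounds the mean of $f(u-\cdot)$ by the average of its two endpoint values. On the cell containing $u$, the same holds up to an additive constant. Indeed, $f(s)+\log|s|$ is bounded for $0<|s|\le5$. If that cell has length $h$, the mean of $-\log|u-\cdot|$ is at most $\log(2e/h)$, and its endpoint values are at least $\log(1/h)$.

For every $v\in[u_k,u_{k+1}]$,

$$\frac1{u_{k+1}-u_k}=\frac{u_k+u_{k+1}}{2\pi^2}\ge\frac{v-3}{\pi^2}.$$

Summing over the cells gives

$$\sum_{k=0}^Nf(u-u_k)\ge\frac1{\pi^2}\int_0^Uf(u-v)(v-3)\,dv-C .$$

The same integral taken over $\mathbb R$ equals $\pi^2(u-3)/2$. The part over $v<0$ is negative. By (3), the part over $v>U$ is at most $(U+1)f(U-u)$. Since $M\ge U+2$, we conclude that

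$$-\log|B(\mu)|\ge\frac u2+f(U-u)-C .$$

As $e^{-f(U-u)}=(1-\mu)/(1+\mu)$, this gives

$$|B(\mu)|^2\le Ce^{-U}\frac{(1-\mu)^2}{\mu}.$$

The same bound holds for $0<\mu<e^{-U}$, where $0<B\le1-\mu$. For $e^{-U}\le\mu\le1$, the factor with the nearest $u_k$ gives $|B|\le\tanh(\pi\sqrt2/4)<0.81$. Thus $-0.81\le B\le1$ on $[0,1]$. It follows that $0\le G\le10$ and $|G-1|\le11|B|$, which proves (8).

*Poles.* We have $G(\mathrm iy)=\mathrm i\tan\omega(y)$, where $\omega(y)=\sum_a\arctan(y/a)$ increases from $0$ to $J\pi$ on $[0,\infty)$. The $2J$ poles are therefore $\pm\mathrm iy_j$, where $\omega(y_j)=(j-\frac12)\pi$. Their residues are $r_j=1/\omega'(y_j)>0$. This gives the stated expansion of $G$.

Comparison with an integral gives $\sum_{k\ge1}e^{-u_k}\le\pi^{-2}$. Hence

$$\omega(e^{-U})\le1+\pi^{-2}+(U+4)e^{-U}<\frac\pi2,$$

so each $y_j$ has the form $e^{u-U}$ with $u>0$. If $u\le U$, then $Me^{u-U}\le u+4$, because $(x+4)e^{-x}$ decreases for $x\ge0$. Consequently

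$$
\begin{aligned}
\left(j-\tfrac12\right)\pi&\le\frac\pi2+\int_0^\infty\min\left\{\frac\pi2,e^{u-v}\right\}\frac{v\,dv}{\pi^2}+u+4\\
&\le\frac\pi2+\frac{u^2}{4\pi}+\frac{u+1}{\pi^2}+u+4 .
\end{aligned}
$$

This implies $4\pi^2j\le(u+10)^2$. Using (16) when $u>U$, we obtain $2\pi\sqrt j\le\min\{u,U\}+10$ in all cases. Therefore

$$w_j\le\log2+2\big(U-\min\{u,U\}\big)\le2\big(U+11-2\pi\sqrt j\big)\le2\big(S-2\pi\sqrt j\big).\qquad∎$$

### Proof of Lemma 3

Let $m$ be the largest odd integer with $2m-1\le d$, so that $m\ge d/4$. The function

$$k(t)=\left(\frac{\sin(m\arcsin t)}t\right)^2$$

is an even polynomial of degree $2m-2$. It satisfies $k(t)\le\min\{m^2,t^{-2}\}$ on $(0,1]$ and $k(t)\ge4m^2/\pi^2$ on $[0,1/m]$.

With $x=(\lambda-\lambda_c)/2\in(-1,1)$, put $g(\lambda)=\int_0^xk\big/\int_0^1k$. This polynomial has the sign of $x$ and modulus less than one. For $x>0$,

$$\frac g{1-g}=\frac{\int_0^xk}{\int_x^1k}\ge\frac{(4/\pi^2)\,m\min\{mx,1\}}{\min\{2m,1/x\}}\ge\frac2{\pi^2}mx .$$

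The case $x<0$ is symmetric. ∎

### Proof of Lemma 4

Write $W=2^p\xi$ with $p$ an integer and $1\le\xi<2$. For each $i\ge1$, create

$$m_i=\big\lceil\nu((i-1)\xi)-\nu(i\xi)\big\rceil$$

slots of size $i\xi$. The function $\nu$ is convex and vanishes beyond $2S$, so the $m_i$ are nonincreasing and vanish for $i>2^p$.

For every $i\ge0$, at least $\nu(i\xi)$ slots have size greater than $i\xi$, and at most $\nu(i\xi)$ weights do. Matching weights to slots in decreasing order thus gives each weight a slot that is large enough. The total size of the slots is at most

$$\xi\sum_{i\ge0}\nu(i\xi)+CS^2\le\frac{S^3}{6\pi^2}+CS^2 .$$

Measuring sizes in units of $\xi$, it remains to prove the following claim. Items of sizes $1,\dots,2^p$ with nonincreasing multiplicities can be packed into bins of capacity $2^p$ so that at most one bin is not full.

We use induction on $p$, the case $p=0$ being clear. An item of size $2^p$ fills a bin. Each item of size $i$ with $2^{p-1}<i<2^p$ fills a bin together with an item of size $2^p-i$, and there are enough of the latter.

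The remaining items of size $i<2^{p-1}$ have multiplicities $m_i-m_{2^p-i}$, which are nonnegative and nonincreasing. By induction they fit into half-bins, at most one of which is not full. Items of size $2^{p-1}$ are full half-bins themselves. Pairing the half-bins, with the partial one last, proves the claim. The weights assigned to the bins form the required groups. ∎
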